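\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tb}{T^{(burn)}}

\title{Invertibility Decides Which Systems Backtracking Can Identify\\ with Non-Smooth Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether the step size rule affects which linear systems can be learned by the streaming subgradient method under sparse disturbances. The Polyak step size learns every stable system but needs the optimal objective value. Backtracking needs no such information and has performed comparably in experiments, without a supporting theory. We show that its success depends on the rank of the system matrix. If the matrix is invertible, backtracking converges linearly for all line search parameters under adaptive elliptical disturbances. The rate is independent of the order $n$, and the burn-in period scales as $n\log n$. If the matrix is singular and nonzero, backtracking can converge to a wrong model, even though the nonzero disturbances are independent Gaussian vectors and the true system is the unique sharp minimizer. For every Armijo constant and every singular matrix that is not nilpotent, some disturbance covariance brings the probability of this failure arbitrarily close to one.
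\end{abstract}

\section{Introduction}

The \textit{system identification} problem is to infer the dynamics of a system from its measured states. For linear systems driven by independent noise, the finite-time behavior of least squares is well understood \citep{simchowitz}. When disturbances occur only at some of the time steps, as with faults and attacks, one can aim for exact recovery. Minimizing the sum of unsquared residual norms achieves this after finitely many samples, even if most samples are corrupted \citep{yalcin24,zhang}.

\citet{ykl} made this estimator suitable for real-time use by taking one subgradient step per new measurement. They proved linear convergence, after a burn-in period of order $n^2$, for two step sizes that require either the true matrix or the optimal objective value. \citet{kimlavaei} studied a stochastic variant for partially observed systems. In the experiments of \citet{ykl}, the backtracking rule of \citet{armijo} was about as fast as the two informed rules, and its analysis was left open. Their assumptions involve the system matrix only through stability and excitation. We ask whether the same is true of backtracking: \emph{does the set of learnable systems depend on the step size rule?}

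Earlier work points in both directions. Line search can stall on non-smooth convex functions \citep{wolfe}. In the work closest to our negative results, \citet{asl} proved that it stalls on $(u,v)\mapsto a|u|+v$ when the Armijo constant exceeds $1/(1+a^2)$. Methods with fast guarantees therefore use informed or scheduled step sizes \citep{polyak,goffin,johnstone}, or change the search direction \citep{davisjiang}. On the other hand, an average of many non-smooth losses can behave like a smooth function \citep{mafattahi}. \citet{chen} recently used this effect to prove fast convergence of constant step sizes to a neighborhood of the solution, for independent samples whose noise has a density. In our problem the samples are dependent and the disturbance has an atom at zero. Exact convergence also requires near-smoothness at arbitrarily small scales.

We find that both behaviors occur and that the rank of the system matrix separates them. \textit{\textbf{Our two main results}} are as follows.
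\begin{enumerate}
\item For an \textit{invertible} system, backtracking converges linearly to the true matrix for every disturbance probability $p\in(0,1)$ and all line search parameters. The burn-in period is of order $n\log n$ (Theorem~\ref{thm:linear}).
\item For a nonzero \textit{singular} system, backtracking can converge to a wrong matrix under independent Bernoulli--Gaussian disturbances, while the Polyak step size converges linearly on the same data (Theorems~\ref{thm:stall} and~\ref{thm:frozen}).
\end{enumerate}
Together they give an exact characterization (Corollary~\ref{cor:iff}). Singular matrices arise whenever a model contains a pure delay or a deadbeat mode. The random test matrices of \citet{ykl} are almost surely invertible.

\textbf{Notation:} We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. Projectors are orthogonal. The letter $C$ denotes a sufficiently large universal constant. We use without comment that, for $r\le1$, the unit sphere of $\R^N$ has an $r$-net with at most $(1+2/r)^N\le(3/r)^N$ points \citep{vershynin}.

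\section{Non-smooth Estimator and Elliptical Disturbances}

Let $n\ge2$. The system and the objective after $T$ transitions are
\[
x_0=0,\qquad x_{t+1}=\bar Ax_t+\bar d_t,\qquad f_T(A)=\sum_{t=0}^{T-1}\|x_{t+1}-Ax_t\|_2 .
\]
The following assumptions are in force throughout, with respect to a filtration $(\F_t)$.

\begin{assumption}[Sparse elliptical disturbances]\label{as:model}
We have $\bar d_t=\xi_t\ell_tB_t\theta_t$, where all four factors are $\F_{t+1}$-measurable. The scalar $\ell_t$ is positive, and the singular values of $B_t\in\R^{n\times n}$ lie in $[1/K,1]$. The variable $\xi_t$ is Bernoulli with mean $p\in(0,1)$, and $\theta_t$ is uniform on the unit sphere. These two are independent of each other and jointly independent of $(\F_t,\ell_t,B_t)$.
\end{assumption}

\begin{assumption}[Excitation and tails]\label{as:pe}
There are $\lambda,\sigma>0$ such that, conditionally on $\F_t$ and $\xi_t=1$,
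\[
\E[(\bar Ax_t+\bar d_t)(\bar Ax_t+\bar d_t)^\top]\succeq\lambda^2I_n,\qquad \E\, e^{v^\top\bar d_t}\le e^{\sigma^2\|v\|_2^2/2}\quad\forall v\in\R^n .
\]
\end{assumption}

\begin{assumption}[Stability]\label{as:stable}
$\|\bar A\|_2\le\rho<1$.
\end{assumption}

An adversary may thus choose the size $\ell_t$ and shape $B_t$ of each disturbance from the entire past, but without seeing $\theta_t$. This is a subclass of the model of \citet{ykl}, who allow any zero-mean direction and a length that depends on it. We call the disturbances \emph{Bernoulli--Gaussian with covariance $\Sigma\succ0$} if $\bar d_t=\xi_tw_t$, where the $w_t$ are i.i.d.\ $\mathcal N(0,\Sigma)$ and independent of $(\xi_t)$. They satisfy Assumptions~\ref{as:model} and~\ref{as:pe} with $\lambda^2$ and $\sigma^2$ the extreme eigenvalues of $\Sigma$, and $K=\sigma/\lambda$.

We first record that the estimator itself is unaffected by the rank of $\bar A$. Define
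\[
\nu:=\frac{p\lambda^4}{256\sigma^4},\qquad m:=\frac{\nu(1-p)\lambda}{288K},\qquad L:=\frac{8K\sigma}{1-\rho}.
\]

\begin{lemma}\label{lem:sharp}
Let $\delta\in(0,1)$. With probability at least $1-\delta$, for all $T\ge C(L/m)^2[n+\log(L/(m\delta))]$ and all $Z\in\R^{n\times n}$,
\begin{equation}\label{eq:sharp}
\sum_{t<T}x_tx_t^\top\preceq\frac{L^2T}{K^2}I_n,\qquad f_T(\bar A+Z)-f_T(\bar A)\ge mT\|Z\|_F .
\end{equation}
\end{lemma}

Sharpness of this kind is due to \citet{zhang} and \citet{ykl}. Appendix~\ref{app:sharp} proves the version above, since we need its linear dependence on $n$. By \eqref{eq:sharp} and the Cauchy--Schwarz inequality, $f_T$ is $LT$-Lipschitz. Hence, for $Z\ne0$ and $G\in\partial f_T(\bar A+Z)$,
\begin{equation}\label{eq:grad}
mT\|Z\|_F\le f_T(\bar A+Z)-f_T(\bar A)\le\langle G,Z\rangle,\qquad mT\le\|G\|_F\le LT .
\end{equation}
As in \citet{ykl}, each Polyak step then contracts the error by a factor of at most $\sqrt{1-m^2/L^2}$, whether or not $\bar A$ is singular.

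\section{Subgradient Method with Backtracking}

Starting from $\hat A^{(1)}$, the method picks any $G_T\in\partial f_T(\hat A^{(T)})$ at time $T$ and sets
\[
\hat A^{(T+1)}=\hat A^{(T)}-\beta^{(T)}G_T .
\]
We write $Z_T:=\hat A^{(T)}-\bar A$. Fix a first trial step $\beta_0>0$, a shrinking factor $\alpha\in(0,1)$ and an Armijo constant $c\in(0,1)$. The \emph{backtracking step size} $\beta^{(T)}$ is the largest $\beta$ in $\mathcal B:=\{\beta_0\alpha^j:j=0,1,\dots\}\cup\{0\}$ for which
\begin{equation}\label{eq:armijo}
f_T(A-\beta G)\le f_T(A)-c\beta\|G\|_F^2
\end{equation}
holds with $A=\hat A^{(T)}$ and $G=G_T$. When $\hat A^{(1)}$ is random, it is independent of the disturbances.

\subsection{Backtracking for Invertible Systems}

Let $s>0$ be the smallest singular value of $\bar A$. We use the following constants, none of which depends on $n$:
\[
\psi:=\Big(\frac{(1-c)m}{4L}\Big)^2,\quad k:=\Big\lceil\frac1\nu\log\frac{96}{\psi}\Big\rceil,\quad \zeta:=\frac{\psi}{96k},\quad \tau:=\frac{\lambda}{K^2}(s\zeta^3)^{k+1},\quad \eta:=\frac{(1-c)m\tau}{2L^2}.
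\]
For $\delta\in(0,1)$, the burn-in period is
\[
\Tb:=\Big\lceil \frac{Ck}{\psi}\Big(n\log\frac{nL}{\tau}+\log\frac1\delta\Big)\Big\rceil .
\]
Every undisturbed transition from a nonzero state puts a kink in $f_T$ along an affine subspace through $\bar A$. The objective is therefore non-smooth at every distance from the solution. The next theorem shows that the line search nevertheless accepts all steps up to a fixed fraction of the current error.

\begin{theorem}\label{thm:accept}
Let $\bar A$ be invertible. With probability at least $1-\delta$, the following holds for all $T\ge\Tb$. The bounds \eqref{eq:sharp} are valid, and \eqref{eq:armijo} is satisfied for every $A\ne\bar A$, every $G\in\partial f_T(A)$, and every $\beta\ge0$ with
\[
\beta\|G\|_F\le\eta\|A-\bar A\|_F .
\]
\end{theorem}

The proof is in Appendix~\ref{app:accept}. Its main point is that the states of an invertible system cannot concentrate near a hyperplane, however the adversary steers them. As a result, no wrong model nearly interpolates more than a fraction $\psi$ of the data.

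\begin{theorem}\label{thm:linear}
Let $\bar A$ be invertible, and define
\[
\gamma:=\frac{c\alpha m\eta}{2L},\qquad T_1:=\Big\lceil3\sqrt{L/m}\;\Tb+3\sqrt{\|Z_1\|_F/(\beta_0m)}\Big\rceil .
\]
With probability at least $1-\delta$, for every initial point and every choice of subgradients, backtracking satisfies
\[
\|\hat A^{(T)}-\bar A\|_F\le\frac{\beta_0LT_1}{\gamma}\exp\Big(\sqrt T-\gamma(T-T_1)\Big),\qquad\forall T\ge T_1 .
\]
In particular, $\limsup_T T^{-1}\log\|\hat A^{(T)}-\bar A\|_F\le-\gamma$ almost surely.
\end{theorem}

Appendix~\ref{app:linear} contains the proof. The bound depends only on the initial error, whereas the bounds of \citet{ykl} involve the unknown error at the end of the burn-in period. It also improves their dependence on $n$. The price is a narrower disturbance model and a much smaller rate constant.

\subsection{Backtracking for Singular Systems}

If $\bar A$ is singular, an undisturbed transition moves the state into the proper subspace $\operatorname{range}(\bar A)$. If the next transition is undisturbed too, every matrix that agrees with $\bar A$ on this subspace fits it exactly. A fraction $(1-p)^2$ of the samples thus share a kink, which averaging does not remove. We show that this kink can trap the iterates.

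In this subsection the disturbances are Bernoulli--Gaussian. We extend them to negative times as an i.i.d.\ sequence and let $x:=\sum_{j\ge0}\bar A^j\bar d_{-1-j}$ denote the stationary state.

\begin{theorem}\label{thm:stall}
Let $\bar A$ be singular and nonzero, let $P$ be the projector onto $\operatorname{range}(\bar A)$, and let $\Sigma=\sigma^2I_n$. Define
\[
\mu:=(1-p)^2\min\big\{\E\|Y\bar Ax\|_2:\ Y=YP,\ \|Y\|_F=1\big\},\qquad c_*:=\frac{p^2\sigma^2}{p^2\sigma^2+\mu^2}.
\]
Then $c_*<1$. If $c>c_*$ and $\hat A^{(1)}$ has an everywhere positive density, then with positive probability backtracking converges to a matrix different from $\bar A$.
\end{theorem}

The threshold has the form found by \citet{asl}, with slope ratio $a=\mu/(p\sigma)$. For example, if $\bar A=\operatorname{diag}(0.9,0)$ and $p=0.1$, then \eqref{eq:mu} below gives $a>3$ and hence $c_*<0.1$.

Choosing a smaller Armijo constant does not remove the problem. For every $c>0$, there are instances in which part of the initial error most likely remains almost untouched forever.

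\begin{theorem}\label{thm:frozen}
Fix $p,c,\alpha,\delta\in(0,1)$ and $\beta_0>0$, and let $\hat A^{(1)}$ have a density. Consider either of the following cases, with $Q:=I_n-P$.
\begin{enumerate}
\item[(a)] $\bar A$ is any singular matrix that is not nilpotent, $P$ projects onto $\operatorname{range}(\bar A^n)$, and $\Sigma=h^2(P+a^2Q)$ with $a>0$ sufficiently small.
\item[(b)] $P\notin\{0,I_n\}$ is any projector, $\bar A=\rho P$ with $\rho$ sufficiently close to $1$, and $\Sigma=h^2I_n$.
\end{enumerate}
Then, for all sufficiently small $h>0$, with probability at least $1-\delta$ backtracking converges to a matrix different from $\bar A$ and
\begin{equation}\label{eq:frozen}
\sup_{T\ge1}\|(Z_T-Z_1)Q\|_F\le\delta\,\|Z_1Q\|_F .
\end{equation}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:stall}. The proofs use only that the step sizes lie in $\mathcal B$ and satisfy \eqref{eq:armijo}, so they also cover searches in $\mathcal B$ that start from the previous step size. Combining them with Theorem~\ref{thm:linear} answers our question.

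\begin{corollary}\label{cor:iff}
Let the disturbances be Bernoulli--Gaussian, let $\hat A^{(1)}$ have an everywhere positive density, and fix $p,\alpha,\beta_0$.
\begin{enumerate}
\item[(a)] Let $\bar A\neq0$ and $\Sigma=\sigma^2I_n$. Backtracking converges to $\bar A$ almost surely for every $c\in(0,1)$ if and only if $\bar A$ is invertible.
\item[(b)] Let $\bar A$ be non-nilpotent and fix any $c\in(0,1)$. Backtracking converges to $\bar A$ almost surely for every $\Sigma\succ0$ if and only if $\bar A$ is invertible.
\end{enumerate}
\end{corollary}

The failure also affects nearly singular systems, as we prove in Appendix~\ref{app:near}.

\begin{proposition}\label{prop:near}
Take an instance from Theorem~\ref{thm:frozen}, and invertible matrices $\bar A_i\to\bar A$ with $\|\bar A_i\|_2\le\rho$. Let $\hat A_i^{(T)}$ be the backtracking iterates for the system $\bar A_i$, with the same disturbances and initial point. For every horizon $N$,
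\[
\liminf_{i\to\infty}\ \Prob\Big(\min_{T\le N}\|\hat A_i^{(T)}-\bar A_i\|_F\ge(1-2\delta)\|Z_1Q\|_F\Big)\ge1-\delta .
\]
\end{proposition}

Thus no convergence bound for backtracking can be uniform in $s$, although the bound for the Polyak step size is.

\section{Time Complexity Analysis}

Let $\bar A$ be invertible, treat all parameters other than $n$, $\delta$ and the target error $\epsilon\in(0,1)$ as constants, and suppose that $\|Z_1\|_F=\mathcal O(n^2)$. Since $\sqrt T\le\gamma T/2+1/(2\gamma)$, Theorem~\ref{thm:linear} gives error $\epsilon$ after
\[
T=\mathcal O\big(n\log n+\log(1/\delta)+\log(1/\epsilon)\big)
\]
samples. After the burn-in period, and while the error exceeds $\epsilon$, Theorem~\ref{thm:accept} shows that each search ends within $\mathcal O(\log(T/\epsilon))$ trials. Earlier searches may be cut off at the same number of trials, since the proof uses only $0\le\beta^{(T)}\le\beta_0$ for them. One trial costs $\mathcal O(Tn^2)$ operations, so the total is $\mathcal O(T^2n^2\log(T/\epsilon))$. Up to logarithmic factors this is $n^4$. The same count with a burn-in period of order $n^2$ gives $n^6$.

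\section{Conclusion}

The set of systems that the streaming subgradient method can learn depends on the step size rule. Backtracking learns every stable invertible system at a linear rate, with no information about the optimum. On singular systems, the undisturbed samples create a common kink at which it can stall. Several cases remain undecided: singular systems with $c\le c_*$, the nilpotent case of Corollary~\ref{cor:iff}(b), and adversaries who choose the length of a disturbance after seeing its direction. We have not optimized $\gamma$, and we report no experiments. Invertibility enters our analysis only through Lemma~\ref{lem:spread}, which suggests a small known random input as a remedy for singular systems.

\newpage
\section*{Appendix}
\appendix

\section{Proof of Lemma~\ref{lem:sharp}}\label{app:sharp}

We begin with facts that are also used in Appendix~\ref{app:accept}. Let $X$ be $\sqrt n$ times one coordinate of a uniform unit vector. It is symmetric, $\E X^2=1$, and its even moments are at most those of $\mathcal N(0,1)$. Hence $\E e^{yX}\le e^{y^2/2}$ for all real $y$.

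\begin{lemma}\label{lem:X}
For $y\in\R$, $r,b\ge0$ and $0<\zeta\le1/4$,
\[
\text{(a)}\ \ \Prob(|y+X|\le r)\le\sqrt r,\qquad\text{(b)}\ \ \Prob\big(|y+bX|<\zeta^3\max\{|y|,b\}\big)\le\zeta .
\]
\end{lemma}

\begin{proof}
(a) We may assume $r<1$. If $n\ge3$, the density of $X$ is at most $\Gamma(\frac n2)/(\sqrt{\pi n}\,\Gamma(\frac{n-1}2))\le1/2$, so the probability is at most $r$. If $n=2$, then $X/\sqrt2$ has the arcsine law. Among intervals of length $\sqrt2r$, one with an endpoint at $1$ has the largest mass, namely $\pi^{-1}\arccos(1-\sqrt2r)\le\sqrt r$.

(b) The case $b=0$ is trivial, so we rescale to $b=1$. If $|y|\le1/\zeta$, apply (a) with $r=\zeta^2$. Otherwise the event forces $|X|>1/(2\zeta)$, which has probability at most $4\zeta^2\le\zeta$.
\end{proof}

Call time $t$ \emph{strong} if $\xi_t=1$ and $\ell_t\ge\lambda\sqrt n/2$. Condition on $\F_t$ and $\xi_t=1$. Taking the trace of the excitation inequality over $(\bar Ax_t)^\perp$ gives $\E\|\bar d_t\|_2^2\ge(n-1)\lambda^2\ge n\lambda^2/2$. The tail assumption gives $\E\|\bar d_t\|_2^2\le n\sigma^2$ and $\E\|\bar d_t\|_2^4\le16n^2\sigma^4$. In particular, $m\le\lambda\le L$. Since $\ell_t\ge\|\bar d_t\|_2$, the Paley--Zygmund inequality yields
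\begin{equation}\label{eq:strong}
\Prob(t\text{ is strong}\mid\F_t)\ge\nu .
\end{equation}
Moreover, for a fixed vector $w$, conditionally on $(\F_t,\xi_t,\ell_t,B_t)$,
\begin{equation}\label{eq:proj}
w^\top\bar d_t\overset{d}{=}bX,\quad\text{where } b=\frac{\xi_t\ell_t\|B_t^\top w\|_2}{\sqrt n},\quad\text{and } b\ge\frac{\lambda\|w\|_2}{2K}\text{ if $t$ is strong}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
Fix $T\ge n$.

\emph{Upper bound on the states.} Let $D=[\bar d_0\cdots\bar d_{T-1}]$. For fixed unit vectors $v\in\R^n$ and $w\in\R^T$, iterating the tail assumption gives $\Prob(v^\top Dw\ge4\sigma\sqrt T)\le e^{-8T}$. Using $1/4$-nets, we get $\|D\|_2\le8\sigma\sqrt T$ except with probability $9^{n+T}e^{-8T}\le e^{-3T}$. With $S$ the column shift, $[x_0\cdots x_{T-1}]=\sum_{j\ge0}\bar A^jDS^{j+1}$. This matrix has norm at most $\|D\|_2/(1-\rho)$, which proves the first bound in \eqref{eq:sharp}. We work on this event below.

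\emph{Undisturbed samples.} Fix a unit vector $v$. By \eqref{eq:strong}, \eqref{eq:proj} and Lemma~\ref{lem:X}(a), the event $\{\xi_t=0,\ |v^\top x_t|>\lambda/(8K)\}\in\F_{t+1}$ has probability at least $q:=\nu(1-p)/2$ given $\F_{t-1}$. There are at least $T/3$ odd indices $t<T$. By the Chernoff bound, the event occurs for at least $qT/6$ of them, except with probability $e^{-qT/24}\le e^{-mT/L}$. In that case $\sum_{t<T:\xi_t=0}|v^\top x_t|\ge3mT$.

This sum is $LT$-Lipschitz in $v$. An $(m/L)$-net shows that it is at least $2mT$ for all unit $v$, except with probability $(3L/m)^ne^{-mT/L}$. We pass to matrices by a reduction to rank one, as in \citet{kimlavaei}. If $\|Z\|_F=1$ and $Z$ has rows $z_i^\top$, then $\|Zx_t\|_2\ge\sum_i\|z_i\|_2|z_i^\top x_t|$ by Cauchy--Schwarz. Therefore $\sum_{t<T:\xi_t=0}\|Zx_t\|_2\ge2mT$.

\emph{Disturbed samples.} Put $\hat d_t=B_t\theta_t/\|B_t\theta_t\|_2$ and $M_T=\sum_{t<T}\xi_t\hat d_tx_t^\top$. The vector $\hat d_t$ is conditionally symmetric and $|y^\top\hat d_t|\le K|y^\top B_t\theta_t|$. Hence
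\[
\E[\exp(\xi_ty^\top\hat d_t)\mid\F_t]\le\exp(K^2\|y\|_2^2/(2n)).
\]
For fixed $W$ with $\|W\|_F=1$, we have $K^2\sum_{t<T}\|Wx_t\|_2^2\le L^2T$ on our event. The exponential supermartingale then bounds the probability that this event and $\langle W,M_T\rangle\ge mT/2$ both occur by $e^{-nm^2T/(8L^2)}$. A $1/2$-net gives $\|M_T\|_F\le mT$, except with probability $5^{n^2}e^{-nm^2T/(8L^2)}$.

Since $\|\bar d_t-Zx_t\|_2\ge\|\bar d_t\|_2-\hat d_t^\top Zx_t$, we conclude that
\[
f_T(\bar A+Z)-f_T(\bar A)\ge\sum_{t<T:\xi_t=0}\|Zx_t\|_2-\langle Z,M_T\rangle\ge mT\|Z\|_F .
\]
For $T\ge CnL^2/m^2$, each of the three failure probabilities is at most $e^{-m^2T/(16L^2)}$. Summing over the stated range of $T$ proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:accept}}\label{app:accept}

The definitions give $\tau\le\lambda\zeta\le L\psi/k\le m$. In particular, $\eta\le m/L$, and $\Tb$ exceeds the threshold of Lemma~\ref{lem:sharp} for the level $\delta/2$. The first lemma keeps the states away from any given hyperplane.

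\begin{lemma}\label{lem:spread}
Let $\tau_0:=\frac{\lambda}{2K}(s\zeta^3)^k$. For every unit vector $v$ and every $t\ge k$,
\[
\Prob(|v^\top x_t|<\tau_0\mid\F_{t-k})\le\psi/48 .
\]
\end{lemma}

\begin{proof}
For $t-k\le j\le t$, let $Y_j=v^\top\bar A^{t-j}x_j$. Then $Y_t=v^\top x_t$ and $Y_{j+1}=Y_j+w_j^\top\bar d_j$, where $w_j=(\bar A^\top)^{t-j-1}v$ has norm at least $s^k$. Let $b_j$ be the scale of $w_j^\top\bar d_j$ in \eqref{eq:proj}. By Lemma~\ref{lem:X}(b), except with conditional probability $k\zeta=\psi/96$,
\[
|Y_{j+1}|\ge\zeta^3\max\{|Y_j|,b_j\},\qquad j=t-k,\dots,t-1 .
\]
This implies $|Y_t|\ge\zeta^{3k}\max_jb_j$. By \eqref{eq:strong}, one of these $k$ times is strong, except with conditional probability $(1-\nu)^k\le\psi/96$. At a strong time, $b_j\ge\lambda s^k/(2K)$.
\end{proof}

Next we count small residuals, for all wrong models and all scales at once.

\begin{lemma}\label{lem:count}
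With probability at least $1-\delta$, for all $T\ge\Tb$, the bounds \eqref{eq:sharp} hold and, for all $Z\ne0$, the set
\[
S_T(Z):=\{t<T:\ \|\bar d_t-Zx_t\|_2\le\tau\|Z\|_F\}
\]
has at most $\psi T$ elements.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the scale and reducing the dimension.} Let $e_t=B_t\theta_t$, which is defined whether or not $\xi_t=1$. For $i<j$ and a unit vector $(v,v')\in\R^{2n}$, set
\[
q_t(i,j,v,v'):=\sqrt n\,\big(e_{t,i}\,v'^\top x_t-e_{t,j}\,v^\top x_t\big).
\]
Given $Z\neq 0$ with rows $z_i^\top$, the weights $\pi_{ij}=(\|z_i\|_2^2+\|z_j\|_2^2)/((n-1)\|Z\|_F^2)$, $i<j$, sum to one. For $\pi_{ij}>0$, let $q_t^{ij}$ be $q_t(i,j,\cdot)$ evaluated at the normalization of $(z_i,z_j)$.

The disturbance $\bar d_t$ lies on the line $\R e_t$, and $0<\|e_t\|_2\le1$. Lagrange's identity for the distance from $Zx_t$ to this line gives
\[
\|\bar d_t-Zx_t\|_2^2\ge\sum_{i<j}\big(e_{t,i}z_j^\top x_t-e_{t,j}z_i^\top x_t\big)^2=\frac{n-1}{n}\|Z\|_F^2\sum_{i<j}\pi_{ij}(q_t^{ij})^2 .
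\]
For $t\in S_T(Z)$, the last sum is at most $2\tau^2$. By Markov's inequality, the pairs with $|q^{ij}_t|\le2\tau$ then have total weight at least $1/2$. Averaging over $t$, some pair has this property for at least half of $S_T(Z)$. Thus it suffices to prove
\begin{equation}\label{eq:goal}
\#\{t<T:\ |q_t(i,j,v,v')|\le2\tau\}\le\psi T/2\qquad\text{for all } i,j,v,v' .
\end{equation}

\emph{Step 2: one parameter value.} Fix $(i,j,v,v')$ and $t\ge k$. Conditionally on $(\F_t,B_t)$, the variable $q_t$ has the law of $bX$ with $b\ge K^{-1}\max\{|v^\top x_t|,|v'^\top x_t|\}$. One of $v,v'$ has norm at least $1/\sqrt2$. Let $I_t$ be the indicator of $|q_t|\le3\tau$. Lemmas~\ref{lem:spread} and~\ref{lem:X}(a), together with $K\tau/\tau_0=2s\zeta^3$, give
\[
\E[I_t\mid\F_{t-k}]\le\frac{\psi}{48}+\Big(\frac{3\sqrt2K\tau}{\tau_0}\Big)^{1/2}\le\frac{\psi}{48}+\zeta\le\frac{\psi}{32}.
\]
Split $\{k,\dots,T-1\}$ into residue classes modulo $k+1$, each of size at most $T/(k+1)$. Since $I_t$ is $\F_{t+1}$-measurable, the sum $N$ of the $I_t$ over one class satisfies $\E e^N\le\exp(\psi T/(16(k+1)))$. By convexity, the same bound holds for the average of the $k+1$ class sums. Markov's inequality yields
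\[
\Prob\Big(\sum_{t=k}^{T-1}I_t\ge\frac{\psi T}{8}\Big)\le\exp\Big(-\frac{\psi T}{16(k+1)}\Big).
\]
Outside this event, at most $k+\psi T/8\le\psi T/4$ indices $t<T$ have $|q_t|\le3\tau$.

\emph{Step 3: all parameter values.} Apply Step 2 to every pair $i<j$ and every point of an $r$-net of the unit sphere of $\R^{2n}$, where $r=\tau\sqrt\psi/(2nL)$. Since $k/\psi\le L/\tau$, the total failure probability satisfies
\[
\sum_{T\ge\Tb}n^2(3/r)^{2n}\exp\Big(-\frac{\psi T}{16(k+1)}\Big)\le\frac\delta2 .
\]
Intersect with the event of Lemma~\ref{lem:sharp} at level $\delta/2$. There $\sum_{t<T}\|x_t\|_2^2\le nL^2T$, so at most $\psi T/4$ indices have $\|x_t\|_2>2L\sqrt{n/\psi}$. For every other index, moving $(v,v')$ to its nearest net point changes $q_t$ by at most $\sqrt n\|x_t\|_2r\le\tau$. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:accept}]
Work on the event of Lemma~\ref{lem:count}. For vectors $y$ and $w$, the parallelogram law gives
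\[
\|y+w\|_2+\|y-w\|_2-2\|y\|_2\le2\sqrt{\|y\|_2^2+\|w\|_2^2}-2\|y\|_2\le\min\{2\|w\|_2,\ \|w\|_2^2/\|y\|_2\}.
\]
Let $Z=A-\bar A$ and $\|W\|_F\le\eta\|Z\|_F$. We apply this with $y=\bar d_t-Zx_t$ and $w=Wx_t$, using the first bound on $S_T(Z)$ and the second elsewhere. By the subgradient inequality, Cauchy--Schwarz and \eqref{eq:sharp},
\begin{align*}
f_T(A+W)-f_T(A)-\langle G,W\rangle&\le f_T(A+W)+f_T(A-W)-2f_T(A)\\
&\le2\sqrt\psi\,LT\|W\|_F+\frac{L^2T\|W\|_F^2}{\tau\|Z\|_F}\le(1-c)mT\|W\|_F .
\end{align*}
Taking $W=-\beta G$ and using $mT\le\|G\|_F$ gives \eqref{eq:armijo}.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

\begin{proof}
Work on the event of Theorem~\ref{thm:accept}. If $Z_T=0$ for some $T\ge\Tb$, then \eqref{eq:sharp} and \eqref{eq:armijo} prevent any further movement. We may therefore assume $Z_T\ne0$.

\emph{Step 1: the error at time $T_1$.} For $T\le\Tb$, the function $f_T$ is $L\Tb$-Lipschitz. Hence $\|Z_{\Tb}\|_F\le\|Z_1\|_F+\beta_0L(\Tb)^2$. Put $H=\beta_0L/\eta$ and let $T\ge\Tb$. If $\|Z_T\|_F\ge HT$, then $\beta_0\|G_T\|_F\le\eta\|Z_T\|_F$, so $\beta_0$ is accepted. By \eqref{eq:grad} and $\eta\le m/L$,
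\[
\|Z_{T+1}\|_F^2\le\|Z_T\|_F^2-2\beta_0mT\|Z_T\|_F+\beta_0LT\eta\|Z_T\|_F\le\big(\|Z_T\|_F-\beta_0mT/2\big)^2 .
\]
If instead $\|Z_T\|_F<HT$, then $\|Z_{T+1}\|_F\le HT+\beta_0LT\le2HT$. So the inequality
\begin{equation}\label{eq:cap}
\|Z_T\|_F\le2HT
\end{equation}
persists once it holds, and until then each step reduces the error by at least $\beta_0mT/2$. Over $\Tb\le T<T_1$, these amounts sum to at least $\beta_0mT_1^2/8\ge\|Z_1\|_F+\beta_0L(\Tb)^2$. Thus \eqref{eq:cap} holds for all $T\ge T_1$.

\emph{Step 2: contraction.} Let $T\ge T_1$. If $\beta_0$ is rejected, Theorem~\ref{thm:accept} gives $\beta^{(T)}\|G_T\|_F\ge\alpha\eta\|Z_T\|_F$. If it is accepted, \eqref{eq:cap} gives $\beta_0\|G_T\|_F\ge\beta_0mT\ge m\eta\|Z_T\|_F/(2L)$. In both cases $c\beta^{(T)}\|G_T\|_F\ge\gamma\|Z_T\|_F$.

Let $E_T=f_T(\hat A^{(T)})-f_T(\bar A)$. Since $E_T\le\|G_T\|_F\|Z_T\|_F$, the Armijo inequality implies
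\[
f_T(\hat A^{(T+1)})-f_T(\bar A)\le(1-\gamma)E_T .
\]
The new sample increases this gap by at most $\|x_T\|_2\|Z_{T+1}\|_F$. Bounding $\|Z_{T+1}\|_F$ by sharpness of $f_T$, we obtain
\[
E_{T+1}\le\Big(1+\frac{\|x_T\|_2}{mT}\Big)(1-\gamma)E_T .
\]
By Cauchy--Schwarz and $T_1\ge2nL^2/m^2$,
\[
\sum_{t=T_1}^{T-1}\frac{\|x_t\|_2}{mt}\le\frac{\sqrt{nL^2T}}{m}\sqrt{\frac2{T_1}}\le\sqrt T .
\]
Hence $E_T\le E_{T_1}\exp(\sqrt T-\gamma(T-T_1))$. The stated bound follows from $mT\|Z_T\|_F\le E_T$, $E_{T_1}\le2LHT_1^2$ and $2LH/m\le\beta_0L/\gamma$. Since $\gamma$ does not depend on $\delta$, letting $\delta\to0$ gives the almost sure statement.
\end{proof}

\section{Proof of Theorems~\ref{thm:stall} and~\ref{thm:frozen}}\label{app:stall}

Call a run of the method \emph{admissible} if all its step sizes lie in $\mathcal B$ and satisfy \eqref{eq:armijo}. Backtracking produces an admissible run. We first show that the iterates never land exactly on a kink.

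\begin{lemma}\label{lem:generic}
Fix the trajectory $(x_t)$ and a projector $P\ne0$. For Lebesgue-almost every $\hat A^{(1)}$, every run with step sizes in $\mathcal B$ satisfies, for all $T$,
\[
Z_TP\ne0\qquad\text{and}\qquad\hat A^{(T)}\in U_T:=\{A:\ x_{t+1}\ne Ax_t\text{ for all }t<T\text{ with }x_t\ne0\}.
\]
\end{lemma}

\begin{proof}
The complement of $U_T$ is a finite union of affine subspaces of codimension $n\ge2$. So $U_T$ is open, connected and of full measure, and $f_T$ is real-analytic on it. For $\beta\in\mathcal B$, the Jacobian determinant of $A\mapsto A-\beta\nabla f_T(A)$ is analytic on $U_T$. It tends to $1$ along $A=rI_n$ as $r\to\infty$, because the Hessian of the $t$-th term has norm at most $\|x_t\|_2^2/\|x_{t+1}-Ax_t\|_2$. It therefore vanishes only on a null set.

By the inverse function theorem, preimages of null sets under this map are null. There are countably many finite sequences of step sizes, and the sets to be avoided are null. The claim follows.
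\end{proof}

Let $d=\bar d_0$, which is independent of the stationary state $x$. With $u(y)=y/\|y\|_2$ and $u(0)=0$, define
\[
F(Z):=\E\|Zx-d\|_2,\qquad \Gamma(Z):=\E[u(Zx-d)x^\top]\in\partial F(Z),\qquad F_T(Z):=f_T(\bar A+Z)/T .
\]

\begin{lemma}\label{lem:lip}
The Lipschitz constant $\varepsilon_T$ of $F_T-F$ on $\R^{n\times n}$ tends to zero almost surely. Wherever $F_T$ is differentiable, $\|\nabla F_T(Z)-\Gamma(Z)\|_F\le\varepsilon_T$.
\end{lemma}

For independent samples, laws of this kind are due to \citet{ruan} and \citet{tian}. We follow the difference quotient argument of the latter.

\begin{proof}
We use Proposition 1 of \citet{adams}. It states that, along any stationary ergodic process in a Polish space, sample averages converge uniformly and almost surely over a countable family $\mathcal H$ of Borel functions, under two conditions. The family must have an integrable envelope, and the VC dimension of $\{\{g\le y\}:g\in\mathcal H\}$ must be bounded uniformly in $y\in\R$.

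Take for $\mathcal H$ the functions
\[
(x,d)\mapsto\frac{\|Zx-d\|_2-\|Z'x-d\|_2}{\|Z-Z'\|_F},\qquad Z\ne Z'\text{ with rational entries}.
\]
The envelope is $\|x\|_2$. The level sets belong to one semialgebraic family, which has finite VC dimension \citep[Chapter 5]{dries}. The stationary version of $(x_t,\bar d_t)$ is ergodic, being a factor of an i.i.d.\ sequence. Thus $\varepsilon_T\to0$ almost surely when the initial state has the stationary law.

That law dominates a measure with an everywhere positive density, as one sees by conditioning on $\xi_{-1}=1$. By Fubini's theorem, the conclusion holds from Lebesgue-almost every initial state. Our trajectory has law $\mathcal N(0,\Sigma)$ just after the first nonzero disturbance, independently of later disturbances. The finitely many earlier terms do not affect the limit, so the first claim follows.

For the second, let $\|W\|_F=1$ and $r>0$. Then $r\langle\Gamma(Z),W\rangle\le F(Z+rW)-F(Z)\le F_T(Z+rW)-F_T(Z)+r\varepsilon_T$. Divide by $r$ and let $r\to0$.
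\end{proof}

Now let $P\notin\{0,I_n\}$ be a projector and $Q=I_n-P$. Suppose that positive constants $\mu,L_P,L_Q$ satisfy, for all $Z$,
\begin{equation}\label{eq:valley}
\varphi(Z):=F(Z)-F(ZQ)\ge\mu\|ZP\|_F,\qquad\E\|ZPx\|_2\le L_P\|Z\|_F,\qquad\E\|ZQx\|_2\le L_Q\|Z\|_F .
\end{equation}
Then $\varphi(Z)\le L_P\|ZP\|_F$ and $\|\Gamma(Z)Q\|_F\le L_Q$. The subgradient inequality gives $\langle\Gamma(Z),ZP\rangle\ge\varphi(Z)$, so
\begin{equation}\label{eq:steep}
\|\Gamma(Z)P\|_F\ge\mu\qquad\text{whenever }ZP\ne0 .
\end{equation}
For $r>0$ let $\mathcal C_r=\{Z:\|ZP\|_F\le r\|ZQ\|_F\}$, and let $\mathcal C_\infty=\R^{n\times n}$. Define
\[
\omega(r):=\sup_{Z\in\mathcal C_r}\|(\Gamma(Z)-\Gamma(ZQ))Q\|_F\le2L_Q .
\]
The next lemma adapts the summation argument of \citet{asl} to a curved, random and time-varying objective. The Armijo test demands more decrease than motion along the kink can supply. Each step therefore uses up part of the finite quantity $\varphi$.

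\begin{lemma}\label{lem:trap}
Suppose that \eqref{eq:valley} holds and that, for some $r\in(0,\infty]$,
\[
\Delta:=c\mu^2-(1-c)L_Q^2-L_Q\,\omega(r)>0 .
\]
Let $\chi=4L_PL_Q/\Delta$. There is an almost surely finite $R\ge 0$, determined by the disturbances, such that the following holds almost surely. For almost every $\hat A^{(1)}$, subject when $r<\infty$ to
\begin{equation}\label{eq:start}
\|Z_1Q\|_F>\Big(1+\chi+\frac{L_P}{\mu r}\Big)(\|Z_1P\|_F+R),
\end{equation}
every admissible run converges and satisfies
\begin{equation}\label{eq:move}
\sup_T\|(Z_T-Z_1)Q\|_F\le R+\chi(\|Z_1P\|_F+R).
\end{equation}
If all disturbances are multiplied by $h>0$, the statement holds with $hR$ in place of $R$.
\end{lemma}

\begin{proof}
Let $\Lambda=\E\|x\|_2$, which bounds $\|\Gamma(Z)\|_F$. By Lemma~\ref{lem:lip}, there is a smallest $T_0$ such that
\[
\varepsilon_T\le\min\Big\{L_Q,\ \frac{\Delta}{6(\Lambda+L_Q)}\Big\}\qquad\forall T\ge T_0 .
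\]
Set $R=\beta_0\sum_{T<T_0}\sum_{t<T}\|x_t\|_2$. Then $\|Z_T-Z_1\|_F\le R$ for $T\le T_0$. We take $\hat A^{(1)}$ as in Lemma~\ref{lem:generic}.

Let $T\ge T_0$ and suppose that $Z_T\in\mathcal C_r$. Write $g_T=\nabla F_T(Z_T)$ and $b_T=T\beta^{(T)}$, so that $Z_{T+1}=Z_T-b_Tg_T$. By \eqref{eq:armijo} and the definition of $\varepsilon_T$,
\[
F(Z_T)-F(Z_{T+1})\ge b_T\big(c\|g_T\|_F^2-\varepsilon_T\|g_T\|_F\big).
\]
By convexity,
\[
F(Z_{T+1}Q)-F(Z_TQ)\ge-b_T\langle\Gamma(Z_TQ)Q,\ g_TQ\rangle .
\]
We add these inequalities. Replacing $g_T$ by $\Gamma(Z_T)$ and dropping the term $\varepsilon_T\|g_T\|_F$ costs at most $3b_T\varepsilon_T(\Lambda+L_Q)\le b_T\Delta/2$. Using the definition of $\omega$ and then \eqref{eq:steep}, we get
\begin{equation}\label{eq:drop}
\varphi(Z_T)-\varphi(Z_{T+1})\ge b_T\Big(c\|\Gamma(Z_T)P\|_F^2-(1-c)\|\Gamma(Z_T)Q\|_F^2-L_Q\omega(r)-\frac\Delta2\Big)\ge\frac{b_T\Delta}2 .
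\end{equation}

Put $y=\|Z_1P\|_F+R$, so that $\varphi(Z_{T_0})\le L_Py$. Suppose that $Z_{T_0},\dots,Z_{T-1}\in\mathcal C_r$. Summing \eqref{eq:drop}, and using $\varphi\ge0$ and $\|g_tQ\|_F\le2L_Q$, gives
\[
\sum_{t=T_0}^{T-1}b_t\le\frac{2L_Py}{\Delta},\qquad\|(Z_T-Z_{T_0})Q\|_F\le\chi y,\qquad\|Z_TP\|_F\le\frac{L_Py}{\mu}.
\]
If $r<\infty$, then \eqref{eq:start} yields $\|Z_TQ\|_F\ge\|Z_1Q\|_F-R-\chi y>L_Py/(\mu r)$, so $Z_T\in\mathcal C_r$. If $r=\infty$, this membership is automatic. By induction, the three bounds hold for all $T\ge T_0$, which proves \eqref{eq:move}. The run converges because $\sum_Tb_T<\infty$ and $\|g_T\|_F\le\Lambda+L_Q$ for $T\ge T_0$.

Finally, multiplying the disturbances by $h$ multiplies $x_t,\mu,L_P,L_Q,\Lambda,\omega,\varepsilon_T$ by $h$, and $\Delta$ by $h^2$. So $T_0$, $\chi$ and $L_P/\mu$ are unchanged, and $R$ becomes $hR$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stall}]
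If $Y=YP\ne0$, then $Y\bar A\ne0$. Given $\xi_{-1}=1$, the state $x$ has a density, so $\E\|Y\bar Ax\|_2>0$. Compactness gives $\mu>0$ and hence $c_*<1$.

\emph{Verification of \eqref{eq:valley}.} Write $x=\bar Ax'+\bar d_{-1}$, where $x'$ is a copy of $x$ independent of $(\bar d_{-1},d)$. Then $Qx=Q\bar d_{-1}$, so we may take $L_Q=p\sigma$. We may also take $L_P=\sigma/\sqrt{1-\rho^2}$, since $\E xx^\top\preceq L_P^2I_n$.

Condition on $(\xi_{-1},\xi_0,Q\bar d_{-1},d)$. The vector $Px=\bar Ax'+P\bar d_{-1}$ still has mean zero, because $Pw_{-1}$ and $Qw_{-1}$ are independent. By Jensen's inequality, the conditional mean of $\|Zx-d\|_2-\|ZQx-d\|_2$ is nonnegative. On the event $\xi_{-1}=\xi_0=0$, it equals $\E\|ZP\bar Ax'\|_2$. This proves \eqref{eq:valley} with the stated $\mu$.

\emph{The modulus $\omega(r)$ tends to zero with $r$.} Let $0\ne Z\in\mathcal C_r$ and $y=ZQx-d$. Then
\[
(\Gamma(Z)-\Gamma(ZQ))Q=\E\big[(u(y+ZPx)-u(y))(Qx)^\top\big],
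\]
and the integrand vanishes unless $\xi_{-1}=1$. Some row of $ZQ$ has norm at least $\|ZQ\|_F/\sqrt n$. Given $\xi_{-1}=1$ and $d$, the corresponding coordinate of $y$ is Gaussian with standard deviation at least $\sigma\|ZQ\|_F/\sqrt n$. So the event $\{\xi_{-1}=1,\ \|y\|_2\le\sqrt r\|ZQ\|_F\}$ has probability at most $\sqrt{nr}/\sigma$. When $\|y\|_2>\sqrt r\|ZQ\|_F$,
\[
\|u(y+ZPx)-u(y)\|_2\le2\|ZPx\|_2/\|y\|_2\le2\sqrt r\|x\|_2 .
\]
Cauchy--Schwarz now gives $\omega(r)\le2(\E\|x\|_2^2\sqrt{nr}/\sigma)^{1/2}+2\sqrt r\,\E\|x\|_2^2$, which tends to zero.

\emph{Conclusion.} The condition $c>c_*$ is equivalent to $c\mu^2>(1-c)L_Q^2$. Hence Lemma~\ref{lem:trap} applies for some small $r$. For each value of $R$, condition \eqref{eq:start} defines a nonempty open set of initial points. Since $\hat A^{(1)}$ is independent of $R$ and has a positive density, \eqref{eq:start} holds with positive probability. In that case the right-hand side of \eqref{eq:move} is less than $\|Z_1Q\|_F$, so the limit differs from $\bar A$.
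\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
First take $h=1$. We show that \eqref{eq:valley} holds with constants such that
\begin{equation}\label{eq:limits}
L_Q/\mu\to0\qquad\text{and}\qquad L_PL_Q/\mu^2\to0
\end{equation}
as $a\to0$ in case (a), and as $\rho\to1$ in case (b).

\emph{Case (a).} The subspace $V=\operatorname{range}(\bar A^n)$ is nonzero and proper, and $\bar A$ maps it bijectively onto itself. Split $x=x^P+x^Q$, where
\[
x^P=\sum_{j\ge0}\bar A^jP\bar d_{-1-j}\in V,\qquad x^Q=\sum_{j\ge0}\bar A^jQ\bar d_{-1-j}.
\]
For $a\le1$, put $L_P=\sqrt n/(1-\rho)$ and $L_Q=aL_P$. Then $\E\|x\|_2\le L_P$, $\E\|x^Q\|_2\le L_Q$ and $Qx=Qx^Q$. This gives the last two bounds in \eqref{eq:valley}. With $y=ZQx^Q-d$, we have $F(ZQ)=\E\|y\|_2$ and
\[
F(Z)\ge\E\|ZPx^P+y\|_2-L_Q\|ZP\|_F .
\]
Conditionally on all the $\xi_j$, on $x^Q$ and on $d$, the vector $x^P$ has mean zero. On the event $\mathcal E=\{\xi_{-n}=\dots=\xi_0=0\}$ we have $x^Q\in V$ and $d=0$, so $y=0$. Applying Jensen's inequality off $\mathcal E$ gives
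\[
\varphi(Z)\ge(\mu_0-L_Q)\|ZP\|_F,\qquad\mu_0:=\min\big\{\E[\mathbf 1_{\mathcal E}\|Yx^P\|_2]:\ Y=YP,\ \|Y\|_F=1\big\}.
\]
The constant $\mu_0$ does not depend on $a$. It is positive because $x^P$ has a density on $V$ given $\mathcal E$ and $\xi_{-n-1}=1$. So \eqref{eq:valley} and \eqref{eq:limits} hold with $\mu=\mu_0-L_Q$.

\emph{Case (b).} We use the constants from the proof of Theorem~\ref{thm:stall}. Given the $\xi_j$, the vector $\bar Ax$ has law $\mathcal N(0,\sigma^2S^2P)$, where $S=(\sum_{j\ge1}\rho^{2j}\xi_{-j})^{1/2}$. For a standard Gaussian vector $g$, the row-wise bound used in Appendix~\ref{app:sharp} gives $\E\|Yg\|_2\ge\sqrt{2/\pi}\|Y\|_F$. We can bound $\E S$ from below by Jensen's inequality for the $\ell_2$ norm, or by keeping only the first nonzero term. This gives
\begin{equation}\label{eq:mu}
\frac{\mu}{p\sigma}\ge\sqrt{\frac2\pi}\,(1-p)^2\max\Big\{\frac{\rho}{\sqrt{1-\rho^2}},\ \frac{\rho}{1-(1-p)\rho}\Big\}.
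\end{equation}
With $L_Q=p\sigma$ and $L_P=\sigma/\sqrt{1-\rho^2}$, the first of these bounds implies \eqref{eq:limits}.

\emph{Conclusion.} We apply Lemma~\ref{lem:trap} with $r=\infty$. By \eqref{eq:limits}, eventually $\Delta\ge c\mu^2-3L_Q^2\ge c\mu^2/2$, and then $\chi\le8L_PL_Q/(c\mu^2)\to0$. The variable $\|Z_1Q\|_F$ is almost surely positive and does not depend on the parameter being tuned. Also $\|Z_1P\|_F\le\|\hat A^{(1)}\|_F+\sqrt n$.

Thus, for $a$ small or $\rho$ close to $1$, we have $\chi\|Z_1P\|_F\le\frac\delta2\|Z_1Q\|_F$ with probability at least $1-\delta/2$. For all small $h$, we also have $(1+\chi)hR\le\frac\delta2\|Z_1Q\|_F$ with probability at least $1-\delta/2$. When both hold, Lemma~\ref{lem:trap} shows that every admissible run converges and satisfies \eqref{eq:frozen}. Since $\delta<1$, its limit differs from $\bar A$.
\end{proof}

\section{Proof of Proposition~\ref{prop:near}}\label{app:near}

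\begin{proof}
By the preceding proof, there is an event of probability at least $1-\delta$ on which $Z_1Q\ne0$, the conclusion of Lemma~\ref{lem:generic} holds, and every admissible run for $\bar A$ satisfies \eqref{eq:frozen}. Fix an outcome in this event, and suppose that the inequality in the proposition fails for infinitely many $i$. Since $\mathcal B$ is compact, the first $N$ step sizes converge in $\mathcal B$ along a subsequence of these indices. The first $N+1$ states converge to those of the system $\bar A$.

We claim that the first $N$ iterates converge to those of the run for $\bar A$ with the limiting step sizes. Suppose that this holds at time $T$. The limit point lies in $U_T$, so each term with $x_t\ne0$ has a nonzero limiting residual, and its gradient converges. Each term with $x_t=0$ contributes a subgradient whose norm is at most that of the $t$-th state of system $i$, which tends to zero. Hence the subgradients converge, and the claim holds at time $T+1$.

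Inequality \eqref{eq:armijo} passes to the limit. The limiting run, continued with zero step sizes, is therefore admissible. By \eqref{eq:frozen}, its error is at least $(1-\delta)\|Z_1Q\|_F$ at all times. This contradicts the choice of the subsequence. So, on our event, the inequality holds for all large $i$, and Fatou's lemma gives the result.
\end{proof}

\end{document}
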